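\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\geuc}{\gamma_{\mathrm{Euc}}}
\newcommand{\gmet}{\gamma_{\mathrm{met}}}

\begin{document}
\title{Sharp Thresholds for Cycles in Spatial Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite set of voters in a metric space repeatedly compares the status quo $p$ with a proposal $q$. As in the definition of $\beta$-plurality points, a voter $v$ supports the proposal only if $d(q,v)<\beta\cdot d(p,v)$. For $\beta=1$, McKelvey's chaos theorem says that in two or more dimensions majorities can typically be led from any point to any other. We ask for which $\beta$ cycles become impossible.

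For simple majority in Euclidean space of any dimension $d\ge2$, the threshold is exactly the inverse golden ratio $\frac{\sqrt5-1}{2}\approx0.618$. Up to this value no electorate has a cycle, and strictly below it every sequence of successful proposals contracts geometrically. Above it, three voters in the plane can cycle. Consequently, every nonempty closed set of candidates in $\R^d$ contains a $\frac{\sqrt5-1}{2}$-plurality point relative to that set, and the constant is optimal.

We also consider supermajority rules, under which a proposal passes if fewer than a $\delta$ fraction of the voters withhold their support. As $\delta\to0$, the threshold is $1-(\ln 3+o(1))\,\delta$ over all metric spaces, and $1-(\frac\pi2+o(1))\frac{\delta}{\ln(1/\delta)}$ over all Euclidean spaces of all dimensions.
\end{abstract}

\section{Introduction}
In the spatial model of voting, voters and choices are points of a metric space, and voters like nearby choices better than distant ones. Majority rule has two well known defects in this model. First, already in the plane there is usually no Condorcet winner. Second, when there is none, whoever controls the agenda can lead the voters from any point of $\R^d$ to any other by a sequence of majority votes \cite{McK76}.

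Aronov, de Berg, Gudmundsson, and Horton \cite{ABGH21} addressed the first defect by giving the status quo a multiplicative advantage. Let $V$ be a multiset of $n$ voters in a metric space $(X,d)$, and let $\beta\in(0,1)$. Say that $v$ \emph{supports} a move from $p$ to $q$ if $d(q,v)<\beta\cdot d(p,v)$, and that $v$ \emph{dissents} otherwise. A \emph{$\beta$-plurality point} is a point from which no move is supported by a strict majority. Aronov et al.\ proved that in the plane such a point always exists for $\beta=\frac{\sqrt3}{2}$, and that this is optimal. Filtser and Filtser \cite{FF25} obtained $\beta=0.557$ in every dimension and $\beta=\sqrt2-1$ in every metric space. Cookson, Deltl, and Oh \cite{CDO26b} recently improved the latter to the optimal $\frac12$, when the locations of the voters are available as choices.

The existence of a stable point leaves the second defect untouched. The stable point may not be on the ballot, and even if it is, a sequence of votes may circle forever without reaching it. This paper asks how large the advantage must be in order to exclude cycles altogether.

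\begin{definition}\label{def:move}
Fix $\beta\in(0,1)$ and $\delta\in(0,\frac12]$. We write $p\to q$ if fewer than $\delta n$ voters dissent from the move from $p$ to $q$. A \emph{path} is a sequence $p_0\to p_1\to\dots\to p_T$, and it is a \emph{cycle} if $T\ge1$ and $p_T=p_0$. Set
\begin{align*}
\gmet(\delta)&=\sup\{\beta\mid\text{no finite multiset of voters in any metric space has a cycle}\}~,\\
\geuc(\delta)&=\sup\{\beta\mid\text{no finite multiset of voters in any $(\R^d,\|\cdot\|_2)$ has a cycle}\}~.
\end{align*}
\end{definition}

Simple majority is the case $\delta=\frac12$. In this case we call $p\in C$ a \emph{$\beta$-plurality point of a candidate set $C$} if there is no $q\in C$ with $p\to q$. There are no cycles if and only if every nonempty finite candidate set has such a point. Thus the thresholds above also govern the existence of stable decisions when the candidates are given in advance.

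\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Space}&\textbf{Rule}&\textbf{Threshold for cycles}&\textbf{Ref}\\\hline\hline
General metric&majority&between $\sqrt2-1$ and $0.465$&\cite{CFLM19,CDO26a}\\\hline
$\R^d$, $d\ge2$ (previously)&majority&between $\sqrt2-1$ and $\sqrt3/2$&\cite{CDO26a,ABGH21}\\\hline
$\R^d$, $d\ge2$&majority&$(\sqrt5-1)/2\approx0.618$&Theorems \ref{thm:golden}, \ref{thm:triangle}\\\hline
General metric&$\delta\to0$&$1-(\ln3+o(1))\,\delta$&Theorem \ref{thm:metric}\\\hline
$\R^d$, worst case over $d$&$\delta\to0$&$1-(\frac\pi2+o(1))\,\delta/\ln(1/\delta)$&Theorem \ref{thm:super}\\\hline
\end{tabular}
\caption{Known and new values of $\beta$ at which cycles appear.}
\label{tbl:results}
\end{table}

\paragraph{Our contribution.}
Our first main result is that $\geuc(\frac12)=\frac{\sqrt5-1}{2}$. For $\beta\le\frac{\sqrt5-1}{2}$, every electorate in $\R^d$ has a center $c$ such that each point of a path is closer to $c$ than at least one of its two predecessors, and below the threshold the distances to $c$ decay geometrically (Theorem~\ref{thm:golden}). For every larger $\beta$, three voters in the plane have a cycle (Theorem~\ref{thm:triangle}). It follows that every nonempty closed candidate set in $\R^d$ has a $\frac{\sqrt5-1}{2}$-plurality point, and that no larger constant is possible for $d\ge2$. For arbitrary candidate sets, the best earlier guarantee we know of is $\sqrt2-1$.

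Our second main result concerns the combination of an advantage with a supermajority requirement. In general metric spaces, the advantage $1-\beta$ needed to exclude cycles is asymptotic to $\delta\ln3$ as $\delta\to0$ (Theorem~\ref{thm:metric}). In Euclidean space an advantage that is smaller by a logarithmic factor suffices, whatever the dimension and the number of voters. It is asymptotic to $\frac\pi2\cdot\frac{\delta}{\ln(1/\delta)}$, and this is sharp when the dimension is unrestricted (Theorem~\ref{thm:super}). The constant comes from the norm of the discrete Hilbert transform. See Table~\ref{tbl:results}.

The proof of Theorem~\ref{thm:golden} uses a lemma on balls that contain a majority (Lemma~\ref{lem:center}). The lemma amounts to the existence of a $\frac{\sqrt3}{2}$-plurality point when all of $\R^d$ is available, as conjectured in \cite{FF25}. We know of a published proof only for the plane, so we include one. The other theorems do not depend on it.

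\paragraph{Related work.}
The closest work is that of Cookson, Deltl, and Oh \cite{CDO26a}, who study the same cycles for simple majority in general metric spaces. They show that there are none for $\beta\le\sqrt2-1$, which recovers a guarantee of Chen et al.\ \cite{CFLM19}, and they find cycles for $\beta>1/2.1508$. Their motivation is proportionally fair clustering. Kellerhals and Peters \cite{KP26} observed that a $\beta$-plurality point is the same as a single center in the $\frac1\beta$-approximate Droop core. In this language, we show that the optimal factor for one Euclidean center with an arbitrary finite set of feasible locations is the golden ratio. Micha and Shah \cite{MS20} give the factor $2$ for any number of Euclidean centers that may be placed anywhere.

In political economy, multiplicative advantages were introduced by Hollard and Rossignol \cite{HR08}. Feld, Grofman, and Miller \cite{FGM89} limit the power of an agenda setter in terms of the yolk. Feld and Grofman \cite{FG96} obtain stability by forbidding proposals that are too close to the status quo. Cr\`es and Tvede \cite{CT25} obtain majority equilibria in every dimension when voters accept only a sufficiently narrow cone of directions.

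Supermajority rules with no advantage were studied by Greenberg \cite{Gre79}. In $\R^d$, if $\delta\le\frac1{d+1}$, then every successful move brings the status quo closer to a centerpoint of $V$, so there are no cycles even for $\beta=1$. This requires near unanimity when there are many issues, and it shows that the examples for Theorem~\ref{thm:super} must have growing dimension. The logarithm in that theorem is the one in the norm of triangular truncation \cite{KwP70}. Our examples use a Fourier factorization of a circulant matrix, as in Mathias \cite{Mat93}.

\section{General Metric Spaces}\label{sec:metric}
We start with a potential function that will be used again in Section~\ref{sec:super}. For $1\le\ell\le n$, let $\rho_\ell(p)$ be the $\ell$-th smallest of the $n$ distances $d(p,v)$. Let $\Phi_\ell(p)$ be $\frac1n$ times the sum of the $n-\ell+1$ largest values of $\ln d(p,v)$. It is finite whenever $\rho_\ell(p)>0$.

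\begin{claim}\label{clm:potential}
Suppose that $\rho_\ell(p),\rho_\ell(q)>0$, and let $U$ consist of $n-\ell+1$ voters farthest from $q$. Then
\[
\Phi_\ell(q)-\Phi_\ell(p)\le\frac1n\sum_{v\in U}\ln\frac{d(q,v)}{\max\{d(p,v),\rho_\ell(p)\}}~.
\]
\end{claim}
\begin{proof}
Raising the distances that are below $\rho_\ell(p)$ to $\rho_\ell(p)$ does not change the $n-\ell+1$ largest values. Hence $\sum_{v\in U}\ln\max\{d(p,v),\rho_\ell(p)\}\le n\Phi_\ell(p)$, while $\sum_{v\in U}\ln d(q,v)=n\Phi_\ell(q)$.
\end{proof}

\begin{theorem}\label{thm:metric}
For every $\delta\in(0,\frac12)$,
\[
3^{-\delta/(1-2\delta)}\le\gmet(\delta)\le3^{-1/\lfloor1/\delta\rfloor}~.
\]
In particular, $\gmet(\delta)=1-(\ln3+o(1))\,\delta$ as $\delta\to0$.
\end{theorem}
\begin{proof}
Let $\beta\le3^{-\delta/(1-2\delta)}$ and $\ell=\lceil\delta n\rceil$, and consider a move $p\to q$ on a cycle. It has at most $\ell-1$ dissenters, so some supporter $w$ has $d(p,w)\le\rho_\ell(p)$. A supporter cannot be located at $p$, hence $\rho_\ell(p)>0$. The same applies to every point of the cycle.

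The ratio in Claim~\ref{clm:potential} is less than $\beta$ for a supporter. For a dissenter it is at most $3$, because $d(q,v)\le d(p,v)+d(p,w)+d(w,q)\le d(p,v)+2\rho_\ell(p)$. At least $n-2(\ell-1)$ members of $U$ are supporters. Since $\ell-1<\delta n$,
\[
\Phi_\ell(q)-\Phi_\ell(p)\le\tfrac{\ell-1}{n}\ln3+\left(1-\tfrac{2(\ell-1)}{n}\right)\ln\beta<\delta\ln3+(1-2\delta)\ln\beta\le0~.
\]
This cannot hold for all the moves of a cycle.

For the other bound, let $m=\lfloor1/\delta\rfloor+1$ and $g=3^{-1/(m-1)}$. Take choices $p_t$ and voters $v_j$ indexed by $\Z_m$, with
\begin{equation}\label{eq:saw}
d(p_t,v_j)=g^{(t-j)\bmod m}~.
\end{equation}
These distances lie in $[\frac13,1]$, so we get a metric by placing every two choices, and every two voters, at distance $\frac23$. For $\beta>g$, only $v_{t+1}$ dissents from the move from $p_t$ to $p_{t+1}$. As $1<\delta m$, the choices form a cycle.
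\end{proof}

\section{Euclidean Space}\label{sec:golden}
In this section $\delta=\frac12$. From here on, $\|\cdot\|$ is the Euclidean norm and $b=\beta^2$.

\begin{theorem}\label{thm:golden}
For every finite multiset $V$ in $\R^d$ there is a point $c$ with the following property. If $\beta\le\frac{\sqrt5-1}{2}$ and $p_0\to p_1\to p_2$, then
\[
\|p_2-c\|^2<\theta\cdot\max\left\{\|p_0-c\|^2,\|p_1-c\|^2\right\},\qquad\text{where }\ \theta=\frac{b+2b^3-b^4}{1-b-b^2}\le1~.
\]
In particular, there are no cycles. If $\beta<\frac{\sqrt5-1}{2}$, then $\theta<1$.
\end{theorem}

As in \cite{FF25}, we use the fact that the supporters of a move are the voters in a ball of Apollonius. Expanding the squares gives
\begin{equation}\label{eq:identity}
\|q-bp\|^2=(1-b)\left(\|q\|^2-b\|p\|^2\right)+b\|q-p\|^2~.
\end{equation}
Apply this to $p-v$ and $q-v$. It shows that $v$ supports the move from $p$ to $q$ if and only if $v$ lies in the open ball with
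\begin{equation}\label{eq:ball}
\text{center }\ \frac{q-bp}{1-b}\qquad\text{and radius }\ \frac{\beta\|q-p\|}{1-b}~.
\end{equation}
The point $c$ is supplied by the following lemma.

\begin{lemma}\label{lem:center}
For every finite multiset $V$ in $\R^d$ there is a point $c$ such that $\|c-o\|\le\frac2{\sqrt3}\,r$ whenever the closed ball with center $o$ and radius $r>0$ contains more than half of $V$.
\end{lemma}

We first derive the theorem and its consequences, and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:golden}]
Translate so that $c=0$. If $p\to q$, then Lemma~\ref{lem:center} and \eqref{eq:ball} give $\|q-bp\|^2\le\frac43b\|q-p\|^2$. By \eqref{eq:identity}, this means that
\begin{equation}\label{eq:onestep}
b\|q-p\|^2\ge3(1-b)\left(\|q\|^2-b\|p\|^2\right)~.
\end{equation}

Let $s=p_1-p_0$ and $s'=p_2-p_1$. Some voter supports both moves, so the two open balls intersect. Their centers differ by $(s'-bs)/(1-b)$, and therefore
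\[
\|s'-bs\|^2<b\left(\|s\|+\|s'\|\right)^2\le2b\left(\|s\|^2+\|s'\|^2\right)~.
\]
After rearranging, $2\ip{s}{s'}>(b-2)\|s\|^2+(\frac1b-2)\|s'\|^2$. Writing $E_t=\|p_t\|^2$, we get
\[
3(E_0+E_1+E_2)=\|p_0+p_1+p_2\|^2+\|s\|^2+\|s'\|^2+\|s+s'\|^2>b\|s\|^2+\frac1b\|s'\|^2~.
\]
We bound both terms on the right by \eqref{eq:onestep}, and obtain
\[
E_0+E_1+E_2>(1-b)(E_1-bE_0)+\frac{1-b}{b^2}(E_2-bE_1)~,
\]
that is,
\[
(1-b-b^2)\,E_2<(b-b^2+b^3)\,E_1+(b^2+b^3-b^4)\,E_0~.
\]
All three coefficients are positive, since $b\le\frac{3-\sqrt5}{2}<0.39$. Hence $E_2<\theta\max\{E_0,E_1\}$. Moreover,
\[
(1-\theta)(1-b-b^2)=1-2b-b^2-2b^3+b^4=(1-\beta-\beta^2)(1+\beta-\beta^2)(1+b+b^2)~,
\]
so $1-\theta$ has the sign of $1-\beta-\beta^2$, whose positive root is $\frac{\sqrt5-1}{2}$. Finally, if there were a cycle, taking $p_2$ to be its farthest point from $c$ would give a contradiction.
\end{proof}

\begin{theorem}\label{thm:triangle}
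There are three voters and three choices in the plane that form a cycle for every $\beta>\frac{\sqrt5-1}{2}$.
\end{theorem}
\begin{proof}
Let $g=\frac{\sqrt5-1}{2}$, so that $1+g=\frac1g$. Let $p_0,p_1,p_2$ be the vertices of an equilateral triangle, indexed modulo $3$. Place $v_j$ on the short arc of the circumcircle between $p_j$ and $p_{j+1}$, at the point where $\|v_j-p_{j+1}\|=g\|v_j-p_j\|$. By Ptolemy's theorem,
\[
\|v_j-p_{j-1}\|=\|v_j-p_j\|+\|v_j-p_{j+1}\|=\tfrac1g\|v_j-p_j\|~.
\]
For $\beta>g$, the voter $v_j$ thus supports both the move from $p_{j-1}$ to $p_j$ and the move from $p_j$ to $p_{j+1}$. Each of the three moves has two supporters.
\end{proof}

\begin{corollary}\label{cor:candidates}
Let $V$ be a finite multiset in $\R^d$.
\begin{enumerate}
\item Every nonempty closed set $C\subseteq\R^d$ has a $\frac{\sqrt5-1}{2}$-plurality point. For $d\ge2$, no larger constant works for all $V$ and $C$.
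\item Let $\beta<\frac{\sqrt5-1}{2}$, and suppose that the smallest radius $r_*$ of a closed ball containing a strict majority is positive. Then every path $p_0\to\dots\to p_T$ with $T\ge1$ has $T\le2+\frac{4\ln(2D/r_*)}{\ln(1/\theta)}$, where $D=\max\{\|p_0-c\|,\|p_1-c\|\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first item we use a standard compactness argument \cite{Ber75}. Let $\beta=\frac{\sqrt5-1}{2}$, and let $V$ lie within distance $r$ of the origin. If $p\to q$, then $\|q\|\le r+\beta(\|p\|+r)$. Hence for large $r'$ the compact set $C'=\{p\in C\mid\|p\|\le r'\}$ is nonempty, and no successful move within $C$ leaves it. If $C$ had no $\beta$-plurality point, the open sets $\{p\mid p\to q\}$, for $q\in C'$, would cover $C'$. Each of the points $q$ of a finite subcover would then have a successful move to another one, creating a cycle. Optimality is Theorem~\ref{thm:triangle}.

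For the second item, let $D_t=\max\{\|p_t-c\|,\|p_{t+1}-c\|\}$. By Theorem~\ref{thm:golden}, $D_{t+1}\le D_t$ and $D_{t+2}\le\sqrt\theta D_t$. As $\beta\le1-b$, every successful move has length at least $r_*$, by \eqref{eq:ball}. Thus $r_*\le2D_{T-1}\le2\theta^{(T-2)/4}D$.
\end{proof}

It remains to prove Lemma~\ref{lem:center}. We reduce it to a statement about unit vectors.

\begin{claim}\label{clm:sphere}
Let $u_1,\dots,u_m$ be unit vectors whose convex hull contains $0$. Let $v_1,\dots,v_n$ be unit vectors with positive weights, and let each of $S_1,\dots,S_m\subseteq\{1,\dots,n\}$ carry more than half of the total weight. Then $\ip{u_i}{v_j}\le\frac12$ for some $i$ and some $j\in S_i$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
By compactness, it is enough to consider finitely many balls, with centers $o_i$ and radii $r_i$. Choose $c$ to minimize $\tau=\max_i\|c-o_i\|/r_i$, translate so that $c=0$, and assume that $\tau>\frac2{\sqrt3}$. Keep only the balls that attain the maximum, and let $u_i=o_i/\|o_i\|$. The convex hull of the $u_i$ contains $0$, as otherwise a small move of $c$ would approach all of these centers and decrease $\tau$. A voter $v$ in the $i$-th ball is nonzero, and satisfies
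\[
2\ip{v}{o_i}\ge\|v\|^2+(1-\tau^{-2})\|o_i\|^2\ge2\sqrt{1-\tau^{-2}}\,\|v\|\|o_i\|>\|v\|\|o_i\|~.
\]
Discard the voters at the origin and normalize the others. The result contradicts Claim~\ref{clm:sphere}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:sphere}]
Take a counterexample with $m+n$ minimal. Keeping the sets, the weights and the ambient space fixed, choose the unit vectors to maximize
\[
\eta=\min\{\ip{u_i}{v_j}\mid 1\le i\le m,\ j\in S_i\}
\]
subject to $0\in\operatorname{conv}\{u_i\}$. Then $\eta>\frac12$. Also $\eta<1$: every two of the sets intersect, so $\eta=1$ would force all the $u_i$ to coincide.

\emph{Consequences of minimality.} Every $j$ belongs to some $S_i$. By Carath\'eodory's theorem, the $u_i$ are affinely independent, and $\sum_i\lambda_iu_i=0$ for a unique probability vector $\lambda$, which is strictly positive. They span a space $Y$ of dimension $m-1$.

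Next, $n\le m$ (this reduction also appears in \cite[Lemma 5.2]{CDO26a}). Indeed, minimize the total of nonnegative weights subject to each $S_i$ having weight at least $1$. The optimum is less than $2$, so every $S_i$ is still a strict majority, and a basic optimal solution has at most $m$ positive weights.

\emph{Consequences of optimality.} Projecting $v_j$ onto $Y$ and normalizing does not decrease $\eta$, so we may assume that all the vectors lie in $Y$. The origin is interior to the simplex of the $u_i$ in $Y$, and it remains so under small perturbations. Hence $\eta$ has an unconstrained local maximum on a product of unit spheres of $Y$. By Gordan's theorem, some convex combination of the gradients of the minimal inner products vanishes there. That is, there are $y_{ij}\ge0$ with sum $1$, supported on pairs with $\ip{u_i}{v_j}=\eta$, such that $\sum_jy_{ij}v_j$ is parallel to $u_i$ and $\sum_iy_{ij}u_i$ is parallel to $v_j$. With $\mu_i=\sum_jy_{ij}$ and $\nu_j=\sum_iy_{ij}$, this reads
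\begin{equation}\label{eq:stress}
\sum_jy_{ij}v_j=\eta\mu_iu_i~,\qquad\sum_iy_{ij}u_i=\eta\nu_jv_j~.
\end{equation}
Summing gives $\sum_j\nu_jv_j=\eta\sum_i\mu_iu_i=\eta^2\sum_j\nu_jv_j$. Both sums therefore vanish, and $\mu=\lambda$.

By \eqref{eq:stress}, the vectors $v_j$ with $\nu_j>0$ span $Y$. They are also linearly dependent, so there are at least $m$ of them. Thus $n=m$, all the $\nu_j$ are positive, and every linear relation among the $v_j$ is a multiple of $\nu$. Likewise, every linear relation among the $u_i$ is a multiple of $\lambda$.

\emph{Two stochastic matrices.} Let $P_{ij}=y_{ij}/\lambda_i$ and $Q_{ji}=y_{ij}/\nu_j$. By \eqref{eq:stress}, each row of $PQ-\eta^2\mathrm{Id}$ is a linear relation among the $u_i$, and each row of $QP-\eta^2\mathrm{Id}$ is a linear relation among the $v_j$. All these rows have sum $1-\eta^2$. Consequently,
\begin{equation}\label{eq:PQ}
(PQ)_{ii}=\eta^2+(1-\eta^2)\lambda_i~,\qquad(QP)_{jk}=(1-\eta^2)\nu_k\quad\text{for }j\ne k~.
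\end{equation}
In the relation $\sum_jP_{ij}(v_j-\eta u_i)=0$, all the vectors with a positive coefficient have the same length $\sqrt{1-\eta^2}>0$. The triangle inequality gives $P_{ij}\le\frac12$. In the same way, $Q_{ji}\le\frac12$.

Fix $i$, and let $x=Q_{ji}\ge x'=Q_{ki}$, with $j\ne k$, be the two largest entries in column $i$ of $Q$. Then
\[
(PQ)_{ii}\le P_{ij}x+(1-P_{ij})x'\le\frac{x+x'}{2}~,\qquad(QP)_{jk}\ge Q_{ji}P_{ik}=\frac{xx'\nu_k}{\lambda_i}~.
\]
By \eqref{eq:PQ}, the second inequality says that $xx'\le(1-\eta^2)\lambda_i$. The first one now yields
\[
\eta^2\le\frac{x+x'}{2}-xx'=\frac14-\left(\frac12-x\right)\left(\frac12-x'\right)\le\frac14~,
\]
a contradiction.
\end{proof}

\noindent\textbf{Remark 1.} The center of the ball \eqref{eq:ball} is at distance $\frac1\beta$ times its radius from $p$. Hence the point $c$ of Lemma~\ref{lem:center} admits no successful move when $\beta\le\frac{\sqrt3}{2}$. For $d\ge2$ there are thus three regimes. For $\beta\le\frac{\sqrt5-1}{2}$ there are no cycles. For $\frac{\sqrt5-1}{2}<\beta\le\frac{\sqrt3}{2}$ a stable point exists in $\R^d$, but cycles may occur. For $\beta>\frac{\sqrt3}{2}$ there may be no stable point \cite{ABGH21}.

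\section{Supermajorities in Euclidean Space}\label{sec:super}
\begin{theorem}\label{thm:super}
As $\delta\to0$,
\[
\geuc(\delta)=1-\left(\frac\pi2+o(1)\right)\frac{\delta}{\ln(1/\delta)}~.
\]
\end{theorem}

Throughout this section $\delta$ is sufficiently small, and all $o(\cdot)$ and $O(\cdot)$ terms are uniform in $\beta$, the dimension, the voters and the path. Set
\[
L=\ln\frac1\delta~,\qquad J=\left\lfloor\frac1{\delta L}\right\rfloor~,\qquad I=\left\lfloor\frac J{L^2}\right\rfloor~,\qquad H=\left\lfloor\frac I{L^6}\right\rfloor~.
\]
Note that $\ln H=(1+o(1))L$. We write $\E$ for the average over all the voters, $a_+=\max\{a,0\}$, and $x_v(t)=\|p_t-v\|^2$ along a path. Step $t$ is the move $p_t\to p_{t+1}$.

In Theorem~\ref{thm:metric}, each dissent was allowed to triple the distance of a voter. This can also happen in Euclidean space. The next lemma says that, on average, such losses cannot persist: one dissent accounts for a lasting relative increase of only about $\pi/L$ in the squared distance.

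\begin{lemma}\label{lem:window}
Let $p_0\to\dots\to p_I$ be a path in $\R^d$ with $\|p_s-p_t\|\le2\rho$ for all $s,t$, where $\rho>0$. For each voter $v$, let $A_v\ge\max\{\rho^2,\frac1I\sum_{t=0}^{I-1}x_v(t)\}$. Then
\[
\E\left[\frac{(x_v(I)-x_v(0))_+}{A_v}\right]\le(\pi+o(1))\frac{\delta I}{L}~.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
\emph{Existence of cycles.} Let $m=\lfloor1/\delta\rfloor+1$. We realize the distances \eqref{eq:saw} in $\mathbb C^m=\R^{2m}$, for a suitable $g\in(0,1)$. Let $\omega$ range over the $m$-th roots of unity. For $0\le u<m$, Fourier inversion gives
\[
g^{2u}=\sum_\omega f_\omega\omega^u~,\qquad\text{where }\ f_\omega=\frac{1-g^{2m}}{m(1-g^2\bar\omega)}~.
\]
Suppose that $\sum_{\omega\ne1}|f_\omega|\le f_1$, or equivalently that
\begin{equation}\label{eq:circulant}
\sum_{\omega\ne1}\frac{1-g^2}{|1-g^2\omega|}\le1~.
\end{equation}
Index the coordinates by $\omega$. For $\omega\ne1$ set
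\[
p_t(\omega)=\sqrt{\tfrac{|f_\omega|}2}\;\omega^t~,\qquad v_j(\omega)=-\frac{\overline{f_\omega}}{|f_\omega|}\sqrt{\tfrac{|f_\omega|}2}\;\omega^j~,
\]
and set $p_t(1)=0$ and $v_j(1)=(f_1-\sum_{\omega\ne1}|f_\omega|)^{1/2}$. A coordinate $\omega\ne1$ contributes $|f_\omega|+\operatorname{Re}(f_\omega\omega^{t-j})$ to $\|p_t-v_j\|^2$. Summing over the coordinates gives \eqref{eq:saw}, so there is a cycle for every $\beta>g$.

Now $|1-g^2\omega|^2=(1-g^2)^2+g^2|1-\omega|^2\ge g^2|1-\omega|^2$, and
\[
\Sigma:=\sum_{\omega\ne1}\frac1{|1-\omega|}=\sum_{j=1}^{m-1}\frac1{2\sin(\pi j/m)}=\frac m\pi\ln m+O(m)~.
\]
Hence \eqref{eq:circulant} holds if $\frac1g-g=\frac1\Sigma$. This choice has $1-g=(\frac\pi2+o(1))\frac\delta L$.

\emph{Absence of cycles.} Fix $\varepsilon>0$, and suppose that $\ln\frac1b\ge(\pi+\varepsilon)\frac\delta L$. Assume that there is a cycle. Let $p_0\to\dots\to p_J$ be any $J$ consecutive steps along it, going around more than once if needed. Put $\ell=\lfloor\delta Jn\rfloor+1\le n$. We show that $\Phi_\ell(p_J)<\Phi_\ell(p_0)$. This is a contradiction, because $p_0$ was an arbitrary point of a finite cycle.

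At most $\ell-1$ voters dissent during these steps. Hence some voter $w$ within distance $\rho=\rho_\ell(p_0)$ of $p_0$ supports all of them. It follows that $\rho>0$, and likewise $\rho_\ell$ is positive on the whole cycle. It also follows that every $p_t$ is within distance $\rho$ of $w$, so $\|p_s-p_t\|\le2\rho$. With $a_v=\max\{x_v(0),\rho^2\}$, we obtain $x_v(t)\le9a_v$ for all $v$ and $t$.

For $0\le s\le J-I+1$, define
\[
A_v(s)=\max\Big\{a_v~,\ \frac1I\sum_{t=s}^{s+I-1}x_v(t)\Big\}\in[a_v,9a_v]~.
\]
For $s\le J-I$, the inequality $\ln y\le y-1$ gives
\[
\ln\frac{A_v(s+1)}{A_v(s)}\le\frac{(x_v(s+I)-x_v(s))_+}{I\cdot A_v(s)}~.
\]
Apply Lemma~\ref{lem:window} to each of the paths $p_s\to\dots\to p_{s+I}$, and sum over $s$. We get
\[
\E\left[\ln\frac{A_v(J-I+1)}{A_v(0)}\right]\le(\pi+o(1))\frac{\delta J}L~.
\]
If $v$ supports the first $I$ steps and the last $I$ steps, then $A_v(0)=a_v$ and $A_v(J-I+1)\ge\max\{x_v(J),a_v\}$. The other voters form a fraction of at most $2\delta I=o(\delta J/L)$. For them, the logarithm above is at least $-\ln9$, while $x_v(J)/a_v\le9$. Therefore
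\begin{equation}\label{eq:loss}
\E\left[\ln\max\left\{\frac{x_v(J)}{a_v},1\right\}\right]\le(\pi+o(1))\frac{\delta J}L~.
\end{equation}

Finally, apply Claim~\ref{clm:potential} to $p_0$ and $p_J$. At least $n-2(\ell-1)\ge(1-\frac2L)n$ members of $U$ support all $J$ steps, and for each of them $x_v(J)/a_v\le b^J$. Bounding the remaining members by \eqref{eq:loss},
\[
2\left(\Phi_\ell(p_J)-\Phi_\ell(p_0)\right)\le-\left(1-\frac2L\right)J\ln\frac1b+(\pi+o(1))\frac{\delta J}L<0
\]
for all sufficiently small $\delta$. As $\ln\frac1b=2\ln\frac1\beta$ and $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

The proof of Lemma~\ref{lem:window} uses the kernel
\[
\kappa(u)=\sum_{j>|u|}\frac{\xi^{2j-1}}{j-\frac12}\qquad(u\in\Z)~,\qquad\text{where }\ \xi=1-\frac1H~.
\]
Let $\mathcal T=\{0,\dots,I-1\}$. For a sequence $y(0),\dots,y(I)$ of numbers or vectors, write $\Delta y(t)=y(t+1)-y(t)$ and
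\[
(Ky)(\tau)=\sum_{t\in\mathcal T}\kappa(\tau-t)\,\Delta y(t)~,\qquad\|y\|_{\mathcal T}=\Big(\sum_{t\in\mathcal T}\|y(t)\|^2\Big)^{1/2}~.
\]
The operator $K$ annihilates constants, and it is a damped version of the discrete Hilbert transform. We need two facts, which are instances of classical arguments from Fourier analysis and potential theory. Their proofs are in Appendices~\ref{app:hilbert} and~\ref{app:charge}.

\begin{claim}\label{clm:hilbert}
We have $\kappa_0:=\kappa(0)=\ln(2H-1)$ and $\sum_{u\in\Z}\kappa(u)\le H$. For every vector-valued sequence $y$,
\[
\|Ky\|_{\mathcal T}\le\pi\|y\|_{\mathcal T}+\left(\|y(0)\|+\|y(I)\|\right)\sqrt{\kappa_0H}~.
\]
\end{claim}

\begin{claim}\label{clm:charge}
For every nonempty $F\subseteq\mathcal T$ there is a nonzero function $e:\mathcal T\to[0,1/\kappa_0]$, supported on $F$, such that $h(t)=\sum_\tau e(\tau)\kappa(\tau-t)$ equals $1$ on $F$ and is at most $1$ everywhere.
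\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
By scaling we may assume that $\rho=1$, so $A_v\ge1$. For each voter $v$, some $p_t$ is within distance $\sqrt{A_v}$ of $v$. Hence all of them are within distance $3\sqrt{A_v}$, and
\begin{equation}\label{eq:osc}
|x_v(s)-x_v(t)|\le12\sqrt{A_v}\qquad\text{for all }s,t~.
\end{equation}

\emph{Removing atypical voters.} A voter contributes to the average only if $x_v(I)>x_v(0)$, and such a voter must dissent at least once. The average number of dissents per voter is at most $\delta I$, and by \eqref{eq:osc} each voter contributes at most $12/\sqrt{A_v}\le12$. Thus the voters with $A_v>L^4$ contribute at most $12\delta I/L^2$ in total. The same bound holds for the voters who dissent more than $L^2$ times. Both amounts are $o(\delta I/L)$.

Let $W$ consist of the remaining voters with $x_v(I)>x_v(0)$. We may assume that $W$ is nonempty, and we write $\E_W$ for $\frac1n\sum_{v\in W}$. Since $\Delta x_v(t)\le0$ whenever $v$ supports step $t$, inequality \eqref{eq:osc} gives
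\begin{equation}\label{eq:variation}
\sum_{t\in\mathcal T}(\Delta x_v(t))_+\le12L^4\qquad\text{for }v\in W~.
\end{equation}

\emph{Charging the loss to the dissents.} For $v\in W$, let $e_v$ and $h_v$ be given by Claim~\ref{clm:charge}, applied to the set of steps at which $v$ dissents. Then $(1-h_v(t))\Delta x_v(t)\le0$ for every $t\in\mathcal T$, and so
\begin{equation}\label{eq:charging}
x_v(I)-x_v(0)\le\sum_{t\in\mathcal T}h_v(t)\Delta x_v(t)=\sum_{\tau\in\mathcal T}e_v(\tau)\,(Kx_v)(\tau)~.
\end{equation}
Let $C_v=\sum_\tau e_v(\tau)>0$. Fewer than $\delta n$ voters dissent at each step, hence
\begin{equation}\label{eq:budget}
\E_W[e_v(\tau)]\le\frac\delta{\kappa_0}\quad\text{for every }\tau~,\qquad\E_W[C_v]\le\frac{\delta I}{\kappa_0}~.
\end{equation}

Let $z$ be the centroid of $W$ with weights $C_v/A_v^2$, and let $x_z(t)=\|p_t-z\|^2$. Let $\bar p=\frac1I\sum_{t\in\mathcal T}p_t$ and $y(t)=p_t-\bar p$. Up to a term that does not depend on $t$, the quantity $x_v(t)$ equals $x_z(t)-2\ip{y(t)}{v-z}$. Dividing \eqref{eq:charging} by $A_v$ and averaging, we obtain
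\begin{equation}\label{eq:twosums}
\E_W\left[\frac{x_v(I)-x_v(0)}{A_v}\right]\le\sum_{\tau\in\mathcal T}\alpha(\tau)\,(Kx_z)(\tau)-2\sum_{\tau\in\mathcal T}\ip{Z(\tau)}{(Ky)(\tau)}~,
\end{equation}
where $\alpha(\tau)=\E_W[e_v(\tau)/A_v]$ and $Z(\tau)=\E_W[e_v(\tau)(v-z)/A_v]$.

\emph{The first sum.} Up to an additive constant, $x_z$ is a convex combination of the sequences $x_v$ with $v\in W$. It therefore also satisfies \eqref{eq:variation}. Since $0\le\alpha(\tau)\le\delta/\kappa_0$ and $\sum_u\kappa(u)\le H$, the first sum in \eqref{eq:twosums} is at most $12L^4H\delta/\kappa_0=o(\delta I/L)$.

\emph{The second sum.} By Cauchy--Schwarz and \eqref{eq:budget}, and because a centroid minimizes the weighted sum of squared distances,
\[
\|Z\|_{\mathcal T}^2\le\frac\delta{\kappa_0}\,\E_W\left[C_v\frac{\|v-z\|^2}{A_v^2}\right]\le\frac\delta{\kappa_0}\,\E_W\left[C_v\frac{\|v-\bar p\|^2}{A_v^2}\right]~.
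\]
Let $\sigma^2=\frac1I\|y\|_{\mathcal T}^2$. Then $\sigma^2+\|v-\bar p\|^2=\frac1I\sum_{t\in\mathcal T}x_v(t)\le A_v$. This implies both $2\sigma\|v-\bar p\|\le A_v$ and $\|v-\bar p\|\le\sqrt{A_v}\le A_v$. Using \eqref{eq:budget} again,
\[
2\sigma\|Z\|_{\mathcal T}\le\frac{\delta\sqrt I}{\kappa_0}\qquad\text{and}\qquad\|Z\|_{\mathcal T}\le\frac{\delta\sqrt I}{\kappa_0}~.
\]
As $\|y(0)\|,\|y(I)\|\le2$, Claim~\ref{clm:hilbert} bounds the second term of \eqref{eq:twosums} by
\[
2\|Z\|_{\mathcal T}\left(\pi\sigma\sqrt I+4\sqrt{\kappa_0H}\right)\le\frac{\delta I}{\kappa_0}\left(\pi+8\sqrt{\frac{\kappa_0H}{I}}\right)=(\pi+o(1))\frac{\delta I}L~.\qedhere
\]
\end{proof}

\noindent\textbf{Remark 2.} Every finite subset of $\ell_1$, with the square root of its metric, embeds isometrically in a Euclidean space \cite{Sch38}. Thus there are no cycles in $\ell_1$ for $\beta<\geuc(\delta)^2$. In particular, when the choices are bundles of yes/no decisions compared by Hamming distance, an advantage of $(\pi+o(1))\frac{\delta}{\ln(1/\delta)}$ excludes cycles for any number of issues. We do not claim that this constant is sharp.

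\section{Conclusion}
We determined the advantage that excludes voting cycles exactly for simple majority in Euclidean space. For rules close to unanimity we determined it asymptotically, including the leading constant, both in Euclidean space and in general metric spaces. For simple majority in general metric spaces, our results do not narrow the gap left in \cite{CDO26a}.

The intermediate quotas in Euclidean space also remain open. For $m=3$, equality in \eqref{eq:circulant} holds at $g=\frac{\sqrt5-1}{2}$, so the same family of examples is optimal for $\delta=\frac12$ and asymptotically optimal as $\delta\to0$. For $m=4$, equality holds at $g=3^{-1/4}$. This shows that the two-thirds rule has $\geuc(\frac13)\le3^{-1/4}\approx0.760$, and we do not know whether this bound is tight.

\appendix
\section{Proof of Claim~\ref{clm:hilbert}}\label{app:hilbert}
\begin{proof}
For complex $|\zeta|<1$ we have $\sum_{j\ge1}\frac{\zeta^{2j-1}}{j-1/2}=\ln\frac{1+\zeta}{1-\zeta}$. Taking $\zeta=\xi$ gives $\kappa_0=\ln(2H-1)$. The $j$-th term appears in $\kappa(u)$ for exactly $2j-1$ values of $u$, so
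\[
\sum_u\kappa(u)=2\sum_{j\ge1}\xi^{2j-1}=\frac{2\xi}{1+\xi}\cdot H\le H~.
\]
In particular, $\sum_u\kappa(u)^2\le\kappa_0H$.

For every $u\in\Z$ we have $\Delta\kappa(u)=-\xi^{|2u+1|}/(u+\frac12)$. Pairing $u=j-1$ with $u=-j$, and writing $\zeta=\xi e^{i\phi/2}$,
\[
\Big|\sum_u\Delta\kappa(u)e^{iu\phi}\Big|=2\,\Big|\sum_{j\ge1}\frac{\xi^{2j-1}\sin((j-\frac12)\phi)}{j-\frac12}\Big|=2\,\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|\le\pi~,
\]
because $\frac{1+\zeta}{1-\zeta}$ has positive real part. By Plancherel's theorem, applied to each coordinate, convolution with $\Delta\kappa$ has norm at most $\pi$ on square-summable vector sequences.

Let $\tilde y$ equal $y$ on $\mathcal T$, and zero on the rest of $\Z$. Summation by parts gives
\[
(Ky)(\tau)=(\Delta\kappa*\tilde y)(\tau)-\kappa(\tau+1)\,y(0)+\kappa(\tau-I+1)\,y(I)~.
\]
The claim follows by the triangle inequality.
\end{proof}

\section{Proof of Claim~\ref{clm:charge}}\label{app:charge}
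\begin{proof}
Among the nonnegative functions $e$ supported on $F$, minimize
\[
\frac12\sum_{s,t}\kappa(s-t)e(s)e(t)-\sum_se(s)~.
\]
The minimum is attained, since $\kappa>0$ and so the quadratic term is at least $\frac{\kappa_0}2\sum_se(s)^2$. The first-order conditions say that $h\ge1$ on $F$, with equality on the support of $e$. In particular, $e$ is nonzero.

The kernel $\kappa$ is even, and it is decreasing and convex on $u\ge0$, because the terms $\xi^{2j-1}/(j-\frac12)$ are positive and decreasing. Hence $h$ is convex on the interval between any two consecutive points of the support of $e$, endpoints included. It also decreases as we move outward from the two extreme points of the support. Thus $h\le1$ everywhere, and $h=1$ on $F$. Finally, $\kappa_0e(\tau)\le h(\tau)\le1$ for every $\tau$.
\end{proof}

\end{document}
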